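\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\mathbf l}
\newcommand{\bi}{\mathbf i}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\VV}{\mathcal V}

\title{\bf The Cost Of Accuracy In Laplace-Kernel\\ Deep Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep Gaussian processes whose $H$ layers have the tensor Laplace kernel. Ding, Tuo and Shahrampour expand each layer in $m$ sparse-grid features and bound the error by $m^{-1/2^H}$, up to logarithms. For each fixed architecture, we prove that every term of their bound, with its logarithm, is optimal among approximations built from fixed linear measurements of the layers. The leading term also bounds the error of adaptive linear measurements and of nonlinear codes from below.

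When the model is fitted to a target function, depth has the opposite effect. Let $H\ge2$ and let all hidden layers have width $W$. Up to logarithms, a Kullback--Leibler penalty of $\eps^{-\theta}$, where $\theta=1+1/W+(1-1/W)/(2^H-1)$, suffices to fit any function of bounded Hardy--Krause variation to accuracy $\eps$ with independent Gaussian weights. Relative to the untruncated prior, no distribution fits a nonconstant Lipschitz function with a smaller exponent. In regression with a tempered Gaussian likelihood, variational draws therefore have worst-case truncated squared error $n^{-2/(2+\theta)}$ on this class, up to logarithms. For $W\ge2$ this is polynomially smaller than for any centered Gaussian process prior whose kernel does not depend on the data.
\end{abstract}

\section{Introduction}

A surrogate for an expensive simulator should be cheap to sample and to train. Deep Gaussian processes (DGPs; Damianou and Lawrence, 2013) are flexible surrogates for which both tasks are hard. Ding, Tuo and Shahrampour (2021) address this by composing tensor Markov Gaussian processes. They replace each layer by its \emph{hierarchical expansion}, a sum of sparse-grid features with independent Gaussian weights. The resulting model, called a DTMGP, is trained by variational inference.

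Their accuracy guarantee is the last theorem of their supplementary material. Suppose that layer $h$ has $W_{h-1}$ inputs and keeps $m_h$ features. The root mean square distance to the exact $H$-layer process is then bounded by a multiple of
\begin{equation}\label{eq:B}
\mathcal B(m_1,\dots,m_H)=\sum_{h=1}^H\left(\frac{(\log m_h)^{2W_{h-1}-2}}{m_h}\right)^{1/2^{H-h+1}} .
\end{equation}
Each added layer halves the leading exponent. One may ask whether better features avoid this loss, and whether it carries over to the trained model. We answer both questions for the Laplace kernel used in their experiments.

First, the loss cannot be avoided. For a fixed architecture, \eqref{eq:B} is the exact order of the best error obtainable from fixed linear measurements of the layers. Its first term remains a lower bound for adaptive linear measurements, and for any approximation that carries at most $m_1$ nats of information about the process. The constant in this last bound depends only on the input dimension.

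Second, depth makes fitting a target cheaper as soon as the hidden layers have two units. Variational inference pays for accuracy with a Kullback--Leibler (KL) penalty. For $H\ge 2$ and a common hidden width $W$, we show that the penalty needed for accuracy $\eps$ has exponent
\begin{equation}\label{eq:theta}
\theta=1+\frac1W+\frac{1-1/W}{2^H-1}
\end{equation}
in every input dimension. The upper bound covers all targets of bounded Hardy--Krause variation and uses only the mean-field weights of a DTMGP. The lower bound covers every nonconstant Lipschitz target and every variational distribution, with the exact DGP as prior. The exponent equals $2$ when $W=1$. For $W\ge2$ it decreases strictly with both depth and width, and it tends to $1$ as both grow.

The gain comes from the tensor structure. Up to logarithms, keeping a layer accurate on a cube costs an amount proportional to the \emph{side} of the cube, whatever its dimension. The first layer can therefore write the target as $W$ digits, which fit in a very small cube, and the last layer can read them back.

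Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the results, including their consequences for regression. Section~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

For one layer, approximation is a linear problem governed by the eigenvalues of the covariance. Its optimal rates are classical, both for linear measurements (Papageorgiou and Wasilkowski, 1990; Ritter, 2000) and for quantization (Luschgy and Pag\`es, 2004). The case $H=1$ of Theorems~\ref{thm:fixed} and~\ref{thm:general} belongs to that theory. For deeper models, Zhao, Tuo and Tian (2026) develop the computational use of dyadic sparse features. Broukal, Feischl and Osborne (2026) give upper bounds for wavelet sampling of a different type of DGP. We know of no published lower bound matching \eqref{eq:B} for $H\ge2$.

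The KL cost of fitting a target is closely tied to the prior probability of a small ball around it. The closest earlier result is due to Aurzada and Lifshits (2009). They find the exponent $2^H/(2^H-1)$ for uniform balls around zero under $H$-fold iterated Brownian motion. We use their idea of balancing the small range of one layer against the cost of the next. Around a nonconstant target, the hidden layers must also keep about $1/\eps$ values apart, and this produces the dependence on $W$ in \eqref{eq:theta}. Their exponent is the limit of ours as $W\to\infty$.

A single Brownian prior contracts no faster than $n^{-1/4}$ (Castillo, 2008). Giordano, Ray and Schmidt-Hieber (2022) show that Gaussian priors are suboptimal for compositional targets. Upper bounds for DGPs have been obtained with constrained sample paths or hyperpriors (Finocchio and Schmidt-Hieber, 2023; Bachoc and Lagnoux, 2021; Castillo and Randrianarisoa, 2024). Our prior has a fixed kernel and no constraints, and our bounds match in the exponent. The passage from KL cost to statistical error is standard. We follow Alquier and Ridgway (2020) for the upper bound and the prior mass principle of Castillo (2008) for the lower bound.

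Two published theorems are central to the proofs. One is the Gaussian Brascamp--Lieb inequality, in the form given by Chen, Dafnis and Paouris (2015). The other is the discrepancy bound of Aistleitner, Bilyk and Nikolov (2017). The idea of protecting a real number from noise by spreading it over several coordinates goes back to Shannon (1949).

\section{The DGP Model}\label{sec:model}

\subsection{Deep Gaussian Processes}

The Laplace kernel on $\R^p$ is $k_p(u,v)=\exp(-\|u-v\|_1/p)$. A \emph{layer} from $\R^p$ to $\R^w$ consists of $w$ independent, centered, continuous Gaussian processes with this kernel. Take widths $W_0=d,W_1,\dots,W_H=1$ and independent layers $G^{(h)}:\R^{W_{h-1}}\to\R^{W_h}$, with joint law $\Pi$. We write
\[
f=G^{(H)}\circ\cdots\circ G^{(1)},\qquad \Psi_h=G^{(H)}\circ\cdots\circ G^{(h+1)},
\]
where $\Psi_H$ is the identity. Inputs lie in $[0,1]^d$ unless we say otherwise, and $\|\cdot\|_2$ is the $L^2$ norm on the unit cube. Positive constants $c,C$ may change between occurrences. Unless we say otherwise, they may depend on the architecture and on the other quantities that a statement holds fixed.

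\subsection{Hierarchical Expansion}

Take one univariate factor of $k_p$. Orthonormalize its sections at the points $i2^{-l}\in(0,1)$, $i$ odd, in order of increasing $l\ge1$. This gives features $\phi_{l,i}$. By the Markov property, $\phi_{l,i}$ vanishes at and beyond the neighboring points of coarser level. Its square is at most the conditional variance given the coarser points, so it is at most $2^{2-l}$ on $[0,1]$.

The features of Ding et al.\ are the products $\phi_{\bl,\bi}(u)=\prod_j\phi_{l_j,i_j}(u_j)$. With $|\bl|=\sum_jl_j$, they have the following properties.
\begin{enumerate}
\item[(H1)] At each point of $[0,1]^p$, at most one feature of each level $\bl$ is nonzero, and $\phi_{\bl,\bi}^2\le4^p2^{-|\bl|}$.
\item[(H2)] The features form an orthonormal basis of the reproducing kernel Hilbert space $\HH_p$ of $k_p$ on $[0,1]^p$. Its squared norm is equivalent to $\sum_{\alpha\in\{0,1\}^p}\|\partial^\alpha\cdot\|_2^2$. On the cube, each coordinate of a layer equals $\sum Z_{\bl,\bi}\phi_{\bl,\bi}$ with independent standard normal weights.
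\item[(H3)] The $O(2^LL^{p-1})$ terms with $|\bl|\le L$ give the conditional mean given the values on a sparse grid. The \emph{residual} is independent of their weights. By (H1), its variance on the cube is at most $v_L=CL^{p-1}2^{-L}$.
\end{enumerate}

\subsection{The Variational Family}

Let $\QQ_L$ be the following family of laws for the layers. The weights with $|\bl|\le L$ are independent Gaussians with arbitrary means $z$ and standard deviations $s>0$. The residuals stay independent and keep their prior law. Then
\begin{equation}\label{eq:KL}
\KL(Q\|\Pi)=\tfrac12\sum_{\text{weights}}\bigl(z^2+s^2-1-\log s^2\bigr),\qquad Q\in\QQ_L .
\end{equation}
Deleting the residuals gives a DTMGP with zero biases, and \eqref{eq:KL} is the penalty in its training objective.

\section{Main Results}\label{sec:main}

\subsection{Approximating the Process}

A \emph{linear measurement} is a continuous linear functional of a sample path. Values at inducing points and hierarchical weights are examples. Let $e(m_1,\dots,m_H)$ be the infimum of $\sup_x(\E|f(x)-\hat f(x)|^2)^{1/2}$ when $m_h$ linear measurements of each coordinate of layer $h$ are fixed in advance and $\hat f$ is any measurable function of their values.

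\begin{theorem}\label{thm:fixed}
Fix $d$, $H$ and the widths. For all $m_1,\dots,m_H\ge2$,
\[
c\,\mathcal B(m_1,\dots,m_H)\le e(m_1,\dots,m_H)\le C\,\mathcal B(m_1,\dots,m_H).
\]
\end{theorem}

The new part is the lower bound. The upper bound follows the induction of Ding et al., with translated grids added because hidden values are not confined to the unit cube. The first term of $\mathcal B$ limits a much larger class of methods.

\begin{theorem}\label{thm:general}
Let $m\ge2$, and let $\nu$ be a probability measure on $\R^d$ with density at most $1$. Suppose that a jointly measurable random function $\hat f$ satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] It is computed from $m$ sequentially chosen scalar linear measurements of $G^{(1)}$. All other layers and any independent randomness are known from the start.
\item[(ii)] The mutual information $I(f;\hat f)$ is at most $m$. This holds, for example, if $\hat f$ takes at most $e^m$ values.
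\end{enumerate}
Then, with $c_d>0$ depending only on $d$,
\[
\Bigl(\E\int|f-\hat f|^2\,d\nu\Bigr)^{1/2}\ge c_d\left(\frac{(\log m)^{2d-2}}{m}\right)^{1/2^H}.
\]
\end{theorem}

For a fixed architecture, the total number of linear measurements needed for accuracy $\eps$ on the unit cube therefore has exact order $\eps^{-2^H}\log^{2d-2}(1/\eps)$, with or without adaptivity. Moreover, at any widths, an error below a constant depending only on $d$ requires $m\ge\exp(2^H)$.

\subsection{Fitting a Target}

In the rest of this section, $H\ge2$, $W_1=\dots=W_{H-1}=W$, and $\theta$ is given by \eqref{eq:theta}. Fix $V\ge2$ and define
\[
\VV=\bigl\{x\mapsto\mu([0,x]):\ \mu\text{ is a signed measure on }[0,1]^d\text{ of total variation at most }V\bigr\}.
\]
This is a ball of right-continuous functions of bounded Hardy--Krause variation (Aistleitner and Dick, 2015). It contains a ball of $\HH_d$, as well as functions with jumps.

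\begin{theorem}\label{thm:upper}
There is $C$ such that, for all small $\eps$, all $L\ge C\log(1/\eps)$ and all $g\in\VV$, some $Q\in\QQ_L$ satisfies
\[
\E_Q\|f-g\|_2^2\le\eps^2,\qquad \KL(Q\|\Pi)\le\eps^{-\theta}\log^C(1/\eps).
\]
The error bound also holds for the DTMGP obtained by deleting the residuals.
\end{theorem}

The converse holds even for the smaller loss
\[
\rho(f,g)^2=\int_{[0,1]^d}\min\{|f(x)-g(x)|^2,1\}\,dx .
\]

\begin{theorem}\label{thm:lower}
Let $g$ be a nonconstant Lipschitz function on $[0,1]^d$. There is $c>0$ such that, for all small $\eps$,
\[
\Pi\bigl(\rho(f,g)\le\eps\bigr)\le\exp(-c\,\eps^{-\theta}),
\]
and every law $Q$ with $\E_Q\rho(f,g)^2\le\eps^2$ has $\KL(Q\|\Pi)\ge c\,\eps^{-\theta}$.
\end{theorem}

For a nonconstant Lipschitz $g\in\VV$, correlated or non-Gaussian weights can thus improve on the mean-field family only by logarithmic factors.

\begin{example}
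Let $d=1$, $H=W=2$ and $g(x)=x$, and ignore logarithms. In base $B\approx\eps^{-1/2}$, two digits determine $x$ to within $\eps$. The first layer writes smoothed versions of these digits with spacing $\delta$. Reducing its noise below $\delta$ costs $\delta^{-2}$. The hidden values fill a square of side $B\delta$, and reducing the noise of the second layer below $\eps$ there costs $B\delta\eps^{-2}$. The choice $\delta=\eps^{5/6}$ gives the optimal cost $\eps^{-5/3}$. Approximating a prior draw of the same network takes $\eps^{-4}$ measurements.
\end{example}

\subsection{Variational Inference}

We observe $y_i=g(x_i)+\sigma\zeta_i$ for $i\le n$. The $x_i$ are uniform on $[0,1]^d$, the $\zeta_i$ are standard normal, all are independent, and $\sigma>0$. For a working noise level $\tau$, the evidence lower bound is, up to a constant,
\[
-\frac1{2\tau^2}\sum_{i=1}^n\E_Q\bigl(y_i-f(x_i)\bigr)^2-\KL(Q\|\Pi).
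\]
Taking $\tau>\sigma$ amounts to tempering the likelihood. Let $\hat Q$ be a measurable choice of law that maximizes this objective to within $1$ over a family $\QQ$. Its risk is $\mathcal R_n(g)=\E\,\E_{\hat Q}\,\rho(f,g)^2$.

\begin{theorem}\label{thm:vi}
Fix $\tau\ge\sigma$. There is $C$ such that the following hold for large $n$ whenever $\QQ\supset\QQ_L$ with $L\ge C\log n$.
\begin{enumerate}
\item[(a)] If $\tau>\sigma$, then $\sup_{g\in\VV}\mathcal R_n(g)\le n^{-2/(2+\theta)}\log^Cn$.
\item[(b)] For each fixed nonconstant Lipschitz $g\in\VV$, $\mathcal R_n(g)\ge n^{-2/(2+\theta)}\log^{-C}n$.
\item[(c)] If $\hat Q$ is replaced by the posterior under any centered Gaussian process prior, whose kernel may depend on $n$ but not on the data, then $\sup_{g\in\VV}\mathcal R_n(g)\ge c\,n^{-1/2}$.
\end{enumerate}
\end{theorem}

Part (b) includes the exact DGP posterior. Part (c) is the known limitation of linear estimators (Donoho and Johnstone, 1998), restated in our model for comparison. Already for $H=W=2$, the rate in (a) is $n^{-6/11}$. As $H$ and $W$ grow, the exponent tends to $2/3$, the minimax exponent for bounded Hardy--Krause variation (see Fang, Guntuboyina and Sen, 2021, for lattice designs).

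\section{Conclusions and Discussion}\label{sec:concl}

For the Laplace kernel, no other fixed linear measurements improve the order of the error bound of Ding et al. The difficulty of approximating a prior draw does not, however, predict the difficulty of training. The exponent of the first problem is $2^H$, while that of the second, at equal hidden widths, lies in $(1,2]$.

Several questions remain open. We have not determined the logarithmic factors in Theorems~\ref{thm:upper}--\ref{thm:vi}, or the exponent for unequal hidden widths. We do not prove Theorem~\ref{thm:vi}(a) for $\tau=\sigma$, and we do not address the computation of $\hat Q$. Finally, our lower bounds for training concern draws from $\hat Q$ under the untruncated prior. The mean of $\hat Q$, or a model in which truncation is tuned as a regularizer, may converge faster.

\appendix
\bigskip
\begin{center}\LARGE\bf Appendix\end{center}

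\section{The Noise Contained in a Layer}

Below, $Z$ is a standard Gaussian vector of the appropriate dimension. We use the Donsker--Varadhan inequality $\E_QF\le\KL(Q\|P)+\log\E_Pe^F$.

\begin{definition}
Let $\nu$ be a probability measure on $\R^p$. An \emph{$N$-noise} for $\nu$ is a continuous centered Gaussian field $\xi:\R^p\to\R^w$ with i.i.d.\ coordinates, each having unit variance at every point and a covariance operator of norm at most $1/N$ on $L^2(\nu)$.
\end{definition}

Such a field satisfies the exponential moment bound of $N$ independent samples.

\begin{lemma}\label{lem:BL}
If $\xi$ is an $N$-noise and $F$ is bounded and Borel, then
\begin{equation}\label{eq:BL}
\log\E\exp\Bigl\{N\!\int F(u,\xi(u))\,d\nu\Bigr\}\le N\!\int\log\E e^{F(u,Z)}\,d\nu .
\end{equation}
In particular, if the sets $A_u$ are jointly Borel and $\PP(Z\in A_u)\le q$ for all $u$, then
\begin{equation}\label{eq:tail}
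\PP\bigl(\nu\{u:\xi(u)\in A_u\}\ge4q\bigr)\le e^{-2qN}.
\end{equation}
\end{lemma}

\begin{proof}
Theorem 1(i) of Chen, Dafnis and Paouris (2015) gives the following. Let $X_1,\dots,X_n$ be jointly Gaussian, each standard in $\R^w$, with joint covariance at most $rI$. Then $\E\prod_iF_i(X_i)\le\prod_i(\E F_i(X_i)^r)^{1/r}$ for nonnegative measurable $F_i$.

Write the covariance of a coordinate of $\xi$ as $\langle a(u),a(v)\rangle$, with unit vectors in a separable Hilbert space. Draw $u_1,u_2,\dots$ independently from $\nu$. Almost surely, $n^{-1}\sum_{i\le n}a(u_i)\otimes a(u_i)$ converges in Hilbert--Schmidt norm to $\int a\otimes a\,d\nu$, which has the same operator norm as the covariance operator. So for $N'<N$ and large $n$, the covariance of $(\xi(u_i))_{i\le n}$ is at most $(n/N')I$.

Apply the quoted inequality with $r=n/N'$ and $F_i=\exp\{F(u_i,\cdot)/r\}$. The law of large numbers, Fubini's theorem and bounded convergence give \eqref{eq:BL} with $N'$ in place of $N$. Now let $N'\uparrow N$.

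For \eqref{eq:tail}, take $F(u,z)=1\{z\in A_u\}$. The right side of \eqref{eq:BL} is at most $(e-1)qN$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:split}
Let $G$ be a layer on $\R^p$, and let $\delta>0$ be smaller than a constant depending only on $p$. In each case below, $G$ has the law of $G_0+\delta\xi$, where $G_0$ is a continuous Gaussian field and $\xi$ is an independent $N$-noise for $\nu$.
\begin{enumerate}
\item[(a)] $\nu$ has density at most $1$, and $N=c_p\,\delta^{-2}\log^{2p-2}(1/\delta)$.
\item[(b)] Some coordinate has density at most $1/b$ under $\nu$, and $N=c_p\,b\,\delta^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to split $k_p$ into two positive definite kernels. Both fields then have continuous versions, because their increment variances are dominated by those of $G$.

(a) For $T\ge2$, the set $\Lambda=\{\omega\in\R^p:\prod_j\max(1,|\omega_j|)\le T\}$ has volume $|\Lambda|\asymp T\log^{p-1}T$. The spectral density of $k_p$ is at least $cT^{-2}$ on $\Lambda$. Give $\xi$ the spectral density $1_\Lambda/|\Lambda|$. The splitting is possible when $\delta^2\le cT^{-2}|\Lambda|$, which holds for $T=c'\delta^{-2}\log^{p-1}(1/\delta)$. By Plancherel's theorem, the covariance operator has norm at most $(2\pi)^p/|\Lambda|$.

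(b) Let $j$ be the coordinate. Put $s=5p\delta^2/2\le1$ and $\Delta(t)=(1-|t|/s)_+$. The Fourier transform of $s\Delta$ is $4\omega^{-2}\sin^2(s\omega/2)\le5/(1+\omega^2)$. That of $e^{-|t|/p}$ is at least $2/(p(1+\omega^2))$. Hence $e^{-|t|/p}-\delta^2\Delta(t)$ is positive definite. Give $\xi$ the covariance $\Delta(u_j-v_j)\prod_{i\ne j}e^{-|u_i-v_i|/p}$. By Schur's test, the operator norm is at most $b^{-1}\int\Delta=s/b$.
\end{proof}

\section{Proofs of Theorems \ref{thm:fixed} and \ref{thm:general}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\delta^2=c(\log m)^{2d-2}/m$. For small enough $c=c(d)\le 1$ we have $\delta\le m^{-1/4}$, and Lemma~\ref{lem:split}(a) gives $G^{(1)}=G_0+\delta\xi$ with $N\ge100m$. Put $\eta=\frac12e^{-8}\delta^{2^{1-H}}$. We will show that
\begin{equation}\label{eq:success}
P_*:=\int\PP\bigl(|f(x)-\hat f(x)|\le\eta\bigr)\,d\nu\le\tfrac34 .
\end{equation}
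The error is then at least $\eta/2$. This proves the theorem, since $c^{1/2^H}\ge c$.

\emph{Step 1: fresh noise.} Let $Z,Z'$ be independent of each other and of everything else. Define
\[
q(x)=\PP\bigl(|\Psi_1(G_0(x)+\delta Z)-\hat f(x)|\le\eta\ \big|\ \Psi_1,G_0,\hat f\bigr).
\]
We claim that $\E q(x)\le1/2$. Pass $u_1=G_0(x)+\delta Z$ and $u_1'=G_0(x)+\delta Z'$ through the later layers. Call their images $u_h,u_h'$, and put $t_h=\|u_h-u_h'\|_1/W_h$ and $r_h=\min(1,t_h)$. Given $u_h,u_h'$, the coordinates of $u_{h+1}-u_{h+1}'$ are independent centered Gaussians of variance $2(1-e^{-t_h})\ge r_h$. Therefore
\[
r_1\ge\delta\min(1,\chi_1),\qquad r_{h+1}\ge\sqrt{r_h}\,\min(1,\chi_{h+1}),
\]
where $\chi_h$ is an average of $W_h$ absolute values of standard normal variables.

By convexity of $t\mapsto\log^+(1/t)$, we have $\E\log^+(1/\chi_h)\le\sqrt{2/\pi}<1$. Thus $r_H\ge\delta^{2^{1-H}}e^{-S}$, where $S=\sum_h2^{h-H}\log^+(1/\chi_h)$ has mean at most $2$. If $u_H$ and $u_H'$ both lie within $\eta$ of $\hat f(x)$, then $S\ge8$. Hence $\E q(x)^2\le1/4$, which proves the claim.

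\emph{Step 2: case (i).} Reveal $G_0$ as well, so that each measurement is a linear measurement of $\xi$. By Gaussian conditioning, the $i$th measurement adds $\zeta_iw_i$ to the conditional mean of $\xi$ and subtracts $w_i\otimes w_i$ from its conditional covariance. Here $w_i:\R^d\to\R^{W_1}$ is determined by the past, and $\zeta_i$ is standard normal given the past. Since $w_i\otimes w_i$ is dominated by the prior covariance, $\int|w_i|^2d\nu\le1/N$.

Given all the information, $\xi(x)$ has law $\mathcal N(b(x),I-\Sigma(x))$, where $b=\sum_i\zeta_iw_i$ and $\Sigma=\sum_iw_iw_i^T$. Orthogonality of martingale increments gives
\[
\E\int|b|^2d\nu=\E\int\operatorname{tr}\Sigma\,d\nu\le m/N .
\]
The total variation distance from $\mathcal N(b,I-\Sigma)$ to $\mathcal N(0,I)$ is at most $|b|+\operatorname{tr}\Sigma$. Indeed, shifting $\mathcal N(0,I)$ by $b$ contributes at most $|b|$. Comparing densities shows that the change of covariance contributes at most $1-\sqrt{\det(I-\Sigma)}\le\operatorname{tr}\Sigma$. By Step 1, $P_*\le\frac12+\sqrt{m/N}+m/N<\frac34$.

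\emph{Step 3: case (ii).} The error depends only on the joint law of $(f,\hat f)$. We may therefore take $\hat f$ conditionally independent of $(\Psi_1,G_0,\xi)$ given $f$. For $Y=(\Psi_1,G_0,\hat f)$, the chain rule then gives $I(\xi;Y)\le m$.

Condition on $Y$, and let $F(x,z)$ be half the indicator of $|\Psi_1(G_0(x)+\delta z)-\hat f(x)|\le\eta$. Apply the Donsker--Varadhan inequality to the conditional and unconditional laws of $\xi$, use \eqref{eq:BL}, and average over $Y$. This gives
\[
\tfrac12NP_*\le m+N(e^{1/2}-1)\int\E q(x)\,d\nu .
\]
So $P_*\le2m/N+e^{1/2}-1<\frac34$, and \eqref{eq:success} holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\emph{Lower bound.} Fix $h$. Let $\mathcal F$ be generated by the measurements of layer $h$ and by all later layers. If $h\ge2$, the input to layer $h$ at any $x$ has the standard Gaussian law $\nu$ on $\R^{W_{h-1}}$. The earlier layers are independent of $(\Psi_{h-1},\mathcal F)$. Conditioning on them and on $\mathcal F$ gives
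\[
\sup_x\E|f(x)-\hat f(x)|^2\ge\int\E\operatorname{Var}\bigl(\Psi_{h-1}(u)\mid\mathcal F\bigr)\,d\nu(u).
\]
For $h=1$ the same holds with $\nu$ uniform on $[0,1]^d$. Apply Theorem~\ref{thm:general}(i), with $m=W_hm_h$, to the conditional mean of the $(H-h+1)$-layer process $\Psi_{h-1}$. This bounds the error below by a multiple of the $h$th term of $\mathcal B$. Now maximize over $h$.

\emph{Upper bound.} Let $p=W_{h-1}$ and $\beta_h=(\log m_h)^{2p-2}/m_h$. On each cube $z+[0,1]^p$, $z\in\mathbb Z^p$, place the sparse grid with $|\bl|\le L-\|z\|_1$, which may be empty. This uses at most $C2^LL^{p-1}$ points. Choose the largest $L\ge1$ for which this bound is at most $m_h$, and use no points if there is none.

Let $\hat G^{(h)}$ be the conditional mean given the values at these points. By (H3) and stationarity, its residual variance at $u$ is at most $C\beta_h2^{\|u\|_1}$. Put $T_h=\hat G^{(h)}(T_{h-1})$ with $T_0=x$. Given $T_{h-1}$, the coordinates of $T_h$ are independent centered Gaussians of variance at most $1$. Hence $\E2^{\|T_h\|_1}\le C$.

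Let $e_h$ be the root mean square error of a coordinate of $T_h$, with $e_0=0$. A coordinate of $G^{(h)}(u)-G^{(h)}(v)$ has variance at most $2\|u-v\|_1/p$. Inserting $G^{(h)}(T_{h-1})$ in the triangle inequality gives $e_h\le\sqrt{2e_{h-1}}+\sqrt{C\beta_h}$. By induction and subadditivity of the square root, $e_H\le C\mathcal B$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

This section and the next use the exponents
\[
a_h=\theta-\frac1W-2^{-h}\Bigl(\theta-\frac2W\Bigr),\qquad0\le h\le H.
\]
By \eqref{eq:theta}, they satisfy
\begin{equation}\label{eq:a}
\frac1W=a_0\le a_1\le\dots\le a_H=1,\qquad a_1=\frac\theta2,\qquad 2a_h-a_{h-1}=\theta-\frac1W\ge1 .
\end{equation}
In this section $\ell=\log(1/\eps)$, and $X\lesssim Y$ means $X\le C\ell^CY$, uniformly over $g\in\VV$. We first bound the cost of making a layer accurate on a small cube.

\begin{lemma}\label{lem:mf}
Let $M\in\HH_p$ have norm $\|M\|$. Let $U\subset[0,1]^p$ be a cube of side $b$, let $0<t<1/2$, and suppose that $v_L\le t^2/(1+\|M\|^2)$. For one coordinate $G$ of a layer, there are Gaussian weights whose contribution to \eqref{eq:KL} is at most
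\[
\tfrac12\|M\|^2+C(1+bt^{-2})\log^{p+1}(1/t)
\]
and which have the following properties, with or without the residual. For $u\in U$, $G(u)$ has mean within $t$ of $M(u)$ and variance at most $Ct^2\log^p(1/t)$. For all $u\in\R^p$, $\E G(u)^2\le1+\|M\|^2$.
\end{lemma}

\begin{proof}
Use the coefficients of $M$ as means. Give a weight of level $\bl$ the standard deviation $\min(1,t2^{|\bl|/2})$ if its feature is nonzero somewhere on $U$, and $1$ otherwise.

By Cauchy--Schwarz, the mean on $U$ is within $\|M\|\sqrt{v_L}\le t$ of $M$. By (H1), the variance there is at most $v_L+4^p\sum_\bl\min(2^{-|\bl|},t^2)\le Ct^2\log^p(1/t)$. The bound on $\R^p$ holds because the squares of the retained features and the residual variance sum to $1$.

Only $O(\log^p(1/t))$ levels have $2^{|\bl|}<t^{-2}$. Since $b\le1$, the number of features of level $\bl$ that are nonzero somewhere on $U$ is at most
\[
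\prod_j(2+b2^{l_j})\le3^p(1+b2^{|\bl|}).
\]
Each reduced standard deviation adds at most $\log(1/t)$ to \eqref{eq:KL}.
\end{proof}

Next we need digits of $g$ that the first layer can represent cheaply. We obtain them by counting low-discrepancy points, which controls their variation as well as their size.

\begin{lemma}\label{lem:digits}
Let $g\in\VV$ and $B=\lceil\eps^{-1/W}\rceil$. For $1\le j\le W$ there are integer-valued Borel functions $D_j$ and functions $\tilde D_j\in\HH_d$ such that
\begin{gather*}
\Bigl\|g-\sum_jB^{-j}D_j\Bigr\|_\infty\lesssim\eps,\qquad \|D_j\|_\infty+\|\tilde D_j\|_\infty\lesssim B,\\
\|D_j-\tilde D_j\|_2\lesssim\eps B^j,\qquad\|\tilde D_j\|_{\HH_d}\lesssim B/\eps .
\end{gather*}
\end{lemma}

\begin{proof}
We use Theorem 1 of Aistleitner, Bilyk and Nikolov (2017). For every Borel probability measure $\pi$ on $[0,1]^d$ and every $N\ge2$, there are $N$ points whose count in each box $[0,x]$ differs from $N\pi([0,x])$ by at most $C_d(\log N)^{d-1/2}$.

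Write the measure of $g$ as $\mu^+-\mu^-$. Apply the theorem to each normalized part with $N=\lfloor B^j\mu^\pm([0,1]^d)\rfloor$, using no points if $N<2$. Let $F_j(x)$ be the difference of the two counts in $[0,x]$, and put $F_0=0$. Then $\|F_j-B^jg\|_\infty\lesssim1$ for $0\le j\le W$. Define
\[
D_j=F_j-BF_{j-1}.
\]
Then $\sum_jB^{-j}D_j=B^{-W}F_W$, which gives the first bound, and $\|D_j\|_\infty\lesssim B$. Also, $D_j$ is the distribution function of a signed measure of total variation at most $2VB^j$. Extend it to $\R^d$ as that distribution function. Its supremum norm does not change.

Let $\psi$ be a smooth probability density supported in $[0,1]$, and put $\psi_i(t)=2^i\psi(2^it)$. Put $\kappa_0=\psi_0$ and $\kappa_i=\psi_i-\psi_{i-1}$ for $i\ge1$. Then $\|\kappa_i\|_1\le2$ and $\|\kappa_i'\|_1\le C2^i$. The primitive $t\mapsto\int_{-\infty}^t\kappa_i$ has $L^1$ norm at most $2^{1-i}$ on every unit interval.

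For $\bi\in\{0,1,\dots\}^d$, let $E_\bi=D_j*\bigotimes_k\kappa_{i_k}$. For $\alpha\in\{0,1\}^d$, the bounds on the size and on the variation of $D_j$ give, respectively,
\[
\|\partial^\alpha E_\bi\|_\infty\lesssim B\,2^{\alpha\cdot\bi},\qquad
\|\partial^\alpha E_\bi\|_{L^1([0,1]^d)}\le CB^j2^{\alpha\cdot\bi-|\bi|}.
\]
Multiplying them yields
\begin{equation}\label{eq:block}
\|\partial^\alpha E_\bi\|_2\lesssim B^{(j+1)/2}\,2^{\alpha\cdot\bi-|\bi|/2}.
\end{equation}
So $\sum_\bi E_\bi$ converges absolutely in $L^2([0,1]^d)$. Its sum is $D_j$, because the partial sum over $\{0,\dots,r\}^d$ equals $D_j*\psi_r^{\otimes d}$.

Choose an integer $r\ge0$ with $2^r\asymp\eps^{-2}B^{1-j}$, and put $\tilde D_j=\sum_{|\bi|\le r}E_\bi$. This sum has $O(\ell^d)$ terms, so $\|\tilde D_j\|_\infty\lesssim B$. By \eqref{eq:block} and (H2), its error is $\lesssim B^{(j+1)/2}2^{-r/2}\asymp\eps B^j$ and its $\HH_d$ norm is $\lesssim B^{(j+1)/2}2^{r/2}\asymp B/\eps$.
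\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{The network.} Choose an integer $R$ with $B\le R\lesssim B$ and $|D_j|,|\tilde D_j|\le R-1$ for all $j$. For $0\le h<H$, let $U_h\subset[0,1]^{W_h}$ be the cube with center $(\frac12,\dots,\frac12)$ and side $b_h=\eps^{a_h-1/W}\le1$. In particular $U_0=[0,1]^d$. Put $\delta_h=b_h/(2R)$ for $1\le h<H$, and $\delta_H=\eps$. Then $\delta_h\le\eps^{a_h}\lesssim\delta_h$.

Let $S$ be the continuous staircase that equals $k$ on $[k-\frac14,k+\frac14]$ for each integer $|k|\le R$, is linear between these intervals, and is constant beyond them. It is $2$-Lipschitz. Define
\begin{align*}
M^{(1)}_j(x)&=\tfrac12+\delta_1\tilde D_j(x),\\
M^{(h)}_j(u)&=\tfrac12+(\delta_h/\delta_{h-1})(u_j-\tfrac12),\qquad1<h<H,\\
M^{(H)}(u)&=\sum_{j=1}^WB^{-j}S\bigl((u_j-\tfrac12)/\delta_{H-1}\bigr).
\end{align*}

\emph{The penalty.} By (H2) and Lemma~\ref{lem:digits}, the squared norms of these functions are $\lesssim1+\eps^{\theta-2-2/W}$, $O(1)$ and $\lesssim1/\delta_{H-1}\lesssim1/\eps$, respectively. All are $\lesssim\eps^{-\theta}$, because $\theta\ge1+1/W$.

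Apply Lemma~\ref{lem:mf} to each coordinate of layer $h$, with cube $U_{h-1}$ and $t=\delta_h\ell^{-1-d-W}$. Its condition on $v_L$ holds for $L\ge C\ell$. By \eqref{eq:a},
\[
b_{h-1}t^{-2}\lesssim\eps^{a_{h-1}-1/W-2a_h}=\eps^{-\theta}.
\]
The resulting $Q\in\QQ_L$ therefore has $\KL(Q\|\Pi)\lesssim\eps^{-\theta}$.

\emph{The error.} Fix $x$. For $1\le h<H$, let $X_h$ be the output of layer $h$, and put $Y_h=(X_h-\frac12)/\delta_h$ coordinatewise. Put $X_0=x$ and $Y_0=(\tilde D_j(x))_j$. The layers are independent under $Q$. So, given the past and $X_{h-1}\in U_{h-1}$, each coordinate of $Y_h-Y_{h-1}$ is Gaussian with mean and standard deviation $O(1/\ell)$.

By induction, outside an event of probability $Ce^{-c\ell^2}$ we have $\|Y_h-Y_0\|_\infty\le h/(4H)$, and hence $X_h\in U_h$, for all $h<H$. In that case $S(D_j(x)+Y_{H-1,j}-\tilde D_j(x))=D_j(x)$, so
\[
|S(Y_{H-1,j})-D_j(x)|\le2|\tilde D_j(x)-D_j(x)|.
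\]
The last layer then adds a mean square error of at most $C\eps^2$. On the exceptional event, which does not involve the last layer, we use the final bound of Lemma~\ref{lem:mf}. Altogether,
\[
\E_Q\Bigl|f(x)-\sum_jB^{-j}D_j(x)\Bigr|^2\le C\sum_jB^{-2j}|\tilde D_j(x)-D_j(x)|^2+C\eps^2+\eps^{-C}e^{-c\ell^2}.
\]
Integrating and using Lemma~\ref{lem:digits} gives $\E_Q\|f-g\|_2^2\lesssim\eps^2$, with or without the residuals. Replacing $\eps$ by $\eps\ell^{-C}$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We call an output value flat at layer $h$ if the later layers produce it on a fixed fraction of some small cell. The proof shows that the first layer is unlikely to hit values that are not flat, and that the later layers are unlikely to create many flat values.

\emph{Step 1: notation.} The set $\{\nabla g\ne0\}$ has positive measure. By the coarea formula, $g$ maps Lebesgue measure on this set to an absolutely continuous measure. Restrict to the preimage of a set on which the density is bounded. This gives a Borel set $\Gamma$ of volume $|\Gamma|>0$ such that $g(x)$ has density at most some $\kappa$ when $x$ is uniform on $\Gamma$.

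In this section put
\[
K=\eps^{-\theta},\qquad\delta_h=\eps^{a_h},\qquad q_h=\tfrac14\,2^{-(W+2)h},\qquad\eta=q_H\eps/2 .
\]
The \emph{values} are the $O(1/\eps)$ points $y\in\eta\mathbb Z$ within $\eta$ of the range of $g$. Put $I_y=[y-\eta,y+\eta]$. Each real number lies in at most three of these intervals.

For $1\le h\le H$, an \emph{$h$-cell} is a cube $\delta_h(z+[0,1)^{W_h})$ with $z\in\mathbb Z^{W_h}$. Let $\Omega_h$ be the union of the $h$-cells that meet $[-K,K]^{W_h}$, and let $\Omega_0=[0,1]^d$. Let $\mathcal E$ be the event that $G^{(h)}(\Omega_{h-1})\subset\Omega_h$ for every $h$. Stationarity, the Borell--TIS inequality on unit cubes and a union bound give $\Pi(\mathcal E^c)\le CK^Ce^{-cK^2}$.

Put $A_h(y)=\Omega_h\cap\Psi_h^{-1}(I_y)$. Call $y$ \emph{$h$-flat} if $A_h(y)$ fills more than a fraction $q_h$ of some $h$-cell, and call such a cell a \emph{witness} for $y$. This property depends only on the layers after $h$. No value is $H$-flat, because $2\eta=q_H\delta_H$.

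\emph{Step 2: one layer.} Sum the supremum of the standard normal density over the intervals of any shifted unit lattice. The result is at most its integral plus its total variation, which is $1+2/\sqrt{2\pi}<2$. Therefore, if $y$ is not $(h+1)$-flat,
\[
\PP_Z\bigl(a+\delta_{h+1}Z\in A_{h+1}(y)\bigr)\le2^Wq_{h+1}=q_h/4\qquad\text{for every }a .
\]

Let $0\le h<H$. Fix a probability measure $\nu$ on $\Omega_h$ under which some coordinate has density at most $1/b$. Fix also a Borel assignment $u\mapsto y(u)$ of values. Split $G^{(h+1)}=G_0+\delta_{h+1}\xi$ by Lemma~\ref{lem:split}(b), and condition on $G_0$ and the later layers. Apply \eqref{eq:tail}, taking $A_u$ empty when $y(u)$ is $(h+1)$-flat. We obtain
\begin{equation}\label{eq:step}
\Pi\Bigl(\nu\bigl\{u:\ y(u)\text{ is not $(h+1)$-flat},\ G^{(h+1)}(u)\in A_{h+1}(y(u))\bigr\}\ge q_h\Bigr)\le e^{-cb/\delta_{h+1}^2}.
\end{equation}

\emph{Step 3: few values are flat.} Put $\gamma=1/(4\kappa H)$ and let $1\le h<H$. Suppose that $\mathcal E$ holds and that more than $\gamma/\eps$ values are $h$-flat but not $(h+1)$-flat. A cell witnesses at most $3/q_h$ values, so these values have at least $q_h\gamma/(3\eps)$ distinct witnesses.

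A cell is determined by its $W$ coordinate projections. Hence we can select
\[
J=\bigl\lceil(q_h\gamma/(3\eps))^{1/W}\bigr\rceil
\]
witnesses whose projections on one coordinate are disjoint. Label each with one of the above values that it witnesses, and let $\nu$ be uniform on their union. That coordinate has density at most $1/b$, with $b=J\delta_h$. On $\mathcal E$, the layer $G^{(h+1)}$ maps $A_h(y)$ into $A_{h+1}(y)$. So the event in \eqref{eq:step} occurs for these cells and labels.

There are at most $\eps^{-CJ}$ choices of $J$ labeled cells in $\Omega_h$. By \eqref{eq:a}, $\delta_h/\delta_{h+1}^2=\eps^{1/W}K\ge1/\eps$. For small $\eps$, a union bound therefore shows that our supposition has probability at most
\[
\exp\bigl\{CJ\log(1/\eps)-cJ\eps^{1/W}K\bigr\}\le e^{-c'K}.
\]
Every $1$-flat value is $h$-flat but not $(h+1)$-flat for some $h<H$. So, outside an event of probability $Ce^{-cK}$, the event $\mathcal E$ holds and at most $H\gamma/\eps$ values are $1$-flat.

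\emph{Step 4: the first layer.} Let $\nu$ be uniform on $\Gamma$, and let $y(x)$ be the value nearest to $g(x)$, with ties broken downward. On the event of Step 3, the points for which $y(x)$ is $1$-flat have $\nu$-measure at most $\kappa\eta H\gamma/\eps\le1/4$.

Apply \eqref{eq:step} with $h=0$ and $b=|\Gamma|$, noting that $\delta_1^{-2}=K$ and $q_0=1/4$. Outside an event of total probability $Ce^{-cK}$, we get $\nu\{x:f(x)\in I_{y(x)}\}\le1/2$. At the remaining points, $|f-g|\ge\eta/2$. Thus $\rho(f,g)^2\ge|\Gamma|\eta^2/8$. Since $\eta$ is a constant multiple of $\eps$, rescaling $\eps$ proves the probability bound.

Finally, if $\E_Q\rho(f,g)^2\le\eps^2$, the event $A=\{\rho(f,g)\le2\eps\}$ has $Q(A)\ge3/4$. Hence
\[
\KL(Q\|\Pi)\ge Q(A)\log\frac1{\Pi(A)}-\log2\ge c\,\eps^{-\theta}.
\]
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:vi}}

Put
\[
\Lambda_n(f)=\frac1{2\tau^2}\sum_i\bigl[(y_i-f(x_i))^2-(y_i-g(x_i))^2\bigr],\qquad J(Q)=\E_Q\Lambda_n+\KL(Q\|\Pi).
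\]
Then $\hat Q$ minimizes $J$ to within $1$. For fixed $f$ we have $\E\Lambda_n(f)=n\|f-g\|_2^2/(2\tau^2)$. Comparison with the law of Theorem~\ref{thm:upper} at $\eps=n^{-1/(2+\theta)}$ gives, uniformly over $g\in\VV$,
\[
\E J(\hat Q)\le K_n:=n^{\theta/(2+\theta)}\log^Cn .
\]
Let $\beta=(\tau^2-\sigma^2)/(2\tau^4)$ and $\beta'=1-e^{-\beta}\ge0$. For fixed $f$,
\[
\E e^{-\Lambda_n(f)}=\Bigl(\int e^{-\beta(f-g)^2}dx\Bigr)^n\le e^{-\beta'n\rho(f,g)^2}.
\]
The Donsker--Varadhan and Jensen inequalities now give, for every bounded measurable $F$,
\begin{equation}\label{eq:pac}
\E\,\E_{\hat Q}F\le K_n+\log\int e^{F-\beta'n\rho(f,g)^2}\,d\Pi .
\end{equation}

(a) Here $\beta'>0$. Taking $F=\beta'n\rho(f,g)^2$ gives $\mathcal R_n(g)\le K_n/(\beta'n)$.

(b) With $c$ from Theorem~\ref{thm:lower}, choose $\eta$ so that $c\eta^{-\theta}=2(K_n+1)$. Take $F=c\eta^{-\theta}1\{\rho(f,g)\le\eta\}$. The integral in \eqref{eq:pac} is at most $2$, so $\E\hat Q(\rho(f,g)\le\eta)\le1/2$. Hence $\mathcal R_n(g)\ge\eta^2/2$.

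(c) A posterior draw at $x$ has the form $w(x)^Ty+\xi(x)$. Given the design, $w(x)$ is fixed and $\xi(x)$ is a centered Gaussian independent of $y$. Let $x$ be uniform and independent of the design. If $|w(x)|^2>1/(16\sqrt n)$ with probability at least $1/4$, the observation noise alone gives $\mathcal R_n(0)\ge cn^{-1/2}$.

Otherwise, cut the cube along the first coordinate into $k=\lceil\sqrt n\rceil$ equal slabs, each closed on the left. Their indicators $g_1,\dots,g_k$ belong to $\VV$. By Markov's inequality, with probability at least $1/2$ we have $|w(x)|^2\le1/(16\sqrt n)$ and at most $4\sqrt n$ design points in the slab of $x$. When the target is the indicator of that slab, Cauchy--Schwarz shows that the draw at $x$ has conditional mean at most $1/2$. Its error is then at least $1/2$ with conditional probability at least $1/2$. Thus $\sum_j\mathcal R_n(g_j)\ge1/16$, and some $g_j$ has risk at least $1/(16k)$.\qed

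\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aistleitner, C., D. Bilyk, and A. Nikolov (2017). Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127.

Aistleitner, C. and J. Dick (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167, 143--171.

Alquier, P. and J. Ridgway (2020). Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48, 1475--1497.

Aurzada, F. and M. Lifshits (2009). On the small deviation problem for some iterated processes. \emph{Electron. J. Probab.} 14. arXiv:0806.2559.

Bachoc, F. and A. Lagnoux (2021). Posterior contraction rates for constrained deep Gaussian processes in density estimation and classification. arXiv:2112.07280.

Broukal, O., M. Feischl, and C. Osborne (2026). Wavelet compression for sampling deep Gaussian processes. arXiv:2610.20266.

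Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Stat.} 2, 1281--1299.

Castillo, I. and T. Randrianarisoa (2024). Deep horseshoe Gaussian processes. arXiv:2403.01737.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.

Damianou, A. and N. Lawrence (2013). Deep Gaussian processes. \emph{Proc. Mach. Learn. Res.} 31, 207--215.

Ding, L., R. Tuo, and S. Shahrampour (2021). A sparse expansion for deep Gaussian processes. arXiv:2112.05888.

Donoho, D. L. and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26, 879--921.

Fang, B., A. Guntuboyina, and B. Sen (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Ann. Statist.} 49, 769--792.

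Finocchio, G. and J. Schmidt-Hieber (2023). Posterior contraction for deep Gaussian process priors. \emph{J. Mach. Learn. Res.} 24. arXiv:2105.07410.

Giordano, M., K. Ray, and J. Schmidt-Hieber (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.

Luschgy, H. and G. Pag\`es (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes. \emph{Ann. Probab.} 32, 1574--1599.

Papageorgiou, A. and G. W. Wasilkowski (1990). On the average complexity of multivariate problems. \emph{J. Complexity} 6, 1--23.

Ritter, K. (2000). \emph{Average-Case Analysis of Numerical Problems}. Springer.

Shannon, C. E. (1949). Communication in the presence of noise. \emph{Proc. IRE} 37, 10--21.

Zhao, W., R. Tuo, and C. Tian (2026). SIKA-GP: Accelerating Gaussian process inference with sparse inducing kernel approximations for Bayesian deep learning. arXiv:2605.26509.

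\endgroup
\end{document}
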